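# Dynamic Pricing on a Spectrally Sparse Network with Gaps: Harmonic Measure and the Price of Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who prices a large network of products for $T$ periods. Demand is linear, and the price sensitivities are an unknown smooth function of the differences between product features. Known regret guarantees for this spectrally sparse model grow like $\sqrt T$, wherever the products lie and however misspecified the seller's hypothesis space is. We show that, when revenue is curved at the optimum, the true rate is set by the part of feature space that contains no products. Under exponential spectral decay and generic baseline demand, the minimax regret is $T^{\min\{1/2,\gamma\}+o(1)}$, where $\gamma$ is an exponent of analytic continuation into the gaps. For one feature, $\gamma$ is a harmonic measure, and every regret exponent in $(0,1/2]$ occurs. When the smoothness is unknown, we find all attainable exponents: they are bounded below by the median of $\xi$, $\gamma$ and $1-\xi$ for some $\xi\in[0,1/2]$, and each such median is attained. Under square-exponential decay, the minimax regret is $\exp((c+o(1))\sqrt{\log T})$. We identify $c$ and attain it without knowing the smoothness.

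## 1. Introduction

A seller who does not know how demand responds to prices usually has to experiment, at a cost of order $\sqrt T$ over $T$ periods. Keskin, Simchi-Levi and Talwai (2021) study this problem on large product networks and introduce *spectral sparsity*. Product $i$ has a feature vector $g_i$, and the effect of price $j$ on demand $i$ is an unknown function of $g_i-g_j$. This function lies in a power $\mathcal H^\alpha$ of a reproducing kernel Hilbert space (RKHS) with exponentially decaying eigenvalues. The unknown exponent $\alpha\le1$ measures misspecification. Their regret bound is $N\sqrt T$ for $N$ products, up to logarithms, for every $\alpha$.

In this model, a single price vector already probes the unknown function from $N$ positions. We therefore ask: *can the assortment itself replace price experiments, and must the seller know $\alpha$ to benefit?* We answer both parts exactly at the level of regret exponents.

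### 1.1. Related Work

For linear demand, Keskin and Zeevi (2014) establish the $\sqrt T$ rate, and a $\log T$ rate for a single product when one point of the demand curve is known. Ao, Jiang and Simchi-Levi (2026) study such prior information under resource constraints. Mueller, Syrgkanis and Taddy (2019) remove the dependence on $N$ under low-rank structure. Under spectral sparsity, revenue is linear in the unknown function, so standard optimism (Abbasi-Yadkori, Pál and Szepesvári 2011; Chowdhury and Gopalan 2017) gives $\sqrt T$ up to logarithms. We know of no better bound for this model. Our testing argument follows the uninformative-price method of Broder and Rusmevichientong (2012).

Adaptation to unknown smoothness is costly in continuum-armed bandits (Locatelli and Carpentier 2018), kernel bandits (Liu and Singh 2023) and nonparametric pricing (Ye and Jiang 2024). We borrow from Hadiji (2019) the goal of describing all attainable rate functions. In these works, rougher classes have polynomially larger entropy. All our classes have polylogarithmic entropy, and the cost of adaptation comes from the gaps.

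The two-constants theorem bounds analytic continuation by harmonic measure. Demanet and Townsend (2019), Trefethen (2020) and Grabovsky and Hovsepyan (2020) study the resulting power laws, and Batenkov, Demanet and Mhaskar (2019) treat entire functions. Our seller is never asked to extrapolate, since she earns revenue only on products whose demand she observes. Extrapolation enters because marginal revenue involves the transpose of the sensitivity matrix. Boullé et al. (2024) study the lack of access to a transpose in operator learning.

### 1.2. Overview of Main Contributions

First, we determine the minimax regret exponent when $\alpha$ is known (Theorem 1). Second, we determine all exponents attainable when $\alpha$ is unknown (Theorem 2). If the assortment has a gap, any policy that guarantees $\sqrt T$ for every $\alpha$ must pay nearly $\sqrt T$ even on the smoothest instance. With small gaps, $\sqrt T$ is thus the price of protection against misspecification. Third, for one feature we identify the exponent as a harmonic measure and find the exact gap width at which experiments become necessary (Theorem 3). Fourth, we obtain the rate for the square-exponential kernel, with a sharp constant in the exponent (Theorem 4).

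## 2. Model and Preliminaries

The feature space is the torus $\mathcal G=(\mathbb R/2\pi\mathbb Z)^m$. The products $g_1,\dots,g_N$ lie in an *assortment* $\Omega\subset\mathcal G$, a finite union of closed boxes with nonempty interiors. In period $t$, the seller posts $p_t\in\mathbb R^N$ with $\|p_t\|\le L$ and observes

$$\tilde D_t=d_0-bp_t+\Theta_{\kappa^*}p_t+\epsilon_t,\qquad (\Theta_\kappa)_{ij}=\frac{\kappa(g_i-g_j)}N .$$

The shocks $\epsilon_t$ are independent $\mathcal N(0,\sigma^2I)$ vectors. The baseline $d_0$ and the own-price slope $b\ge0$ are known, and $\kappa^*:\mathcal G\to\mathbb R$ is unknown. The case $b=0$ is the demand model of Keskin et al. (2021) with generating function $\kappa^*/N$. The factor $1/N$ keeps the operator norm bounded, as they require.

The expected revenue is $r_\kappa(p)=p\cdot(d_0-bp+\Theta_\kappa p)$, with maximizer $p^*(\kappa)$ and loss $\Delta_\kappa(p)=r_\kappa(p^*(\kappa))-r_\kappa(p)$. For a nonanticipating, possibly randomized policy and a class $\mathcal K$, the regret is

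$$R_T(\kappa)=\mathbb E_\kappa\sum_{t\le T}\Delta_\kappa(p_t),\qquad R_T(\mathcal K)=\sup_{\kappa\in\mathcal K}R_T(\kappa).$$

### 2.1. Spectral Sparsity

Fix known constants $q,B,K>0$. For $\alpha\in[0,1]$, let

$$\|\kappa\|_\alpha^2=\sum_{k\in\mathbb Z^m}|\hat\kappa(k)|^2e^{2\alpha q\,w(k)},\qquad \mathcal K_\alpha=\{\kappa:\|\kappa\|_\alpha\le B,\ \|\Theta_\kappa\|\le K\}.$$

We suppose that $\kappa^*\in\mathcal K_\alpha$ for some $\alpha>0$. Here $\|\cdot\|_\alpha$ is the norm of the power space $\mathcal H^\alpha$.

*Exponential decay* means $w(k)=|k|_1$. For $m=1$, this gives eigenvalues of order $e^{-qi}$, as in Keskin et al. (2021). *Square-exponential decay* means $w(k)=|k|_2^2$, which gives the periodic Gaussian kernel.

Let $\nu$ be the uniform probability measure on $\Omega$. We make two standing assumptions.

**Assumption 1 (large network).** The products may depend on $T$. The quantity

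$$h=\sup_{\varphi\ 1\text{-Lipschitz}}\Big|\frac1N\sum_i\varphi(g_i)-\int\varphi\,d\nu\Big|$$

satisfies $h\log^jT\to0$ for every $j$.

A regular grid with $N\ge T^\varepsilon$ points qualifies, for any $\varepsilon>0$.

**Assumption 2 (curvature).** We have $d_{0,i}=d(g_i)/\sqrt N$ for a fixed positive Lipschitz *profile* $d$ on $\Omega$, and either $b>K$ or $\|d\|_{L^2(\nu)}>4KL$.

Thus either own-price effects or baseline demand dominate the network effects. Since $\|d_0\|\to\|d\|_{L^2(\nu)}$, there is a constant $\mu>0$ such that, for large $T$,

$$\max\{b,\ \|d_0\|/(2L)-K\}\ge K+\mu. \tag{1}$$

### 2.2. Generic Baseline Demand

Our lower bounds hold for a fixed profile, provided it has no special symmetry. Put $d[k]=\int d(x)e^{-\mathrm ik\cdot x}\,d\nu(x)$. We call $d$ *generic* if

- **(G1)** $|d[k]|\ge c(1+|k|_1)^{-C}$ for all $k$ and some $c,C>0$;
- **(G2)** the distribution $U$ with Fourier coefficients $u_k=\overline{d[k]}/d[k]$ has support $\mathcal G$.

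**Lemma 1.** *Every profile is a limit of generic profiles in the Lipschitz norm. If $m=1$ and $\Omega=[-\theta,\theta]$ with $\theta/\pi\in(0,1)$ irrational, then $d(x)=e^{\varepsilon x}$ is generic for every $\varepsilon>0$.*

### 2.3. The Gap Exponent

Let $\mathcal S_s=\{z\in(\mathbb C/2\pi\mathbb Z)^m:\max_l|\operatorname{Im}z_l|<s\}$, and write $\|F\|_E=\sup_E|F|$. The *gap exponent* $\gamma(s)$ is the smallest $\gamma\in[0,1]$ such that

$$\|F\|_{\mathcal G}\le\|F\|_\Omega^{1-\gamma}\,\|F\|_{\mathcal S_s}^{\gamma} \tag{2}$$

for all bounded holomorphic $F$ on $\mathcal S_s$. It is nonincreasing in $s$ and vanishes if $\Omega=\mathcal G$.

If $\Omega\ne\mathcal G$, then $\gamma(s)>0$, and $\gamma(s)\to1$ as $s\to0$. To see this, take $x\notin\Omega$ and test (2) on

$$\chi_x(z)=\frac1{2m}\sum_{l=1}^m\big(1+\cos(z_l-x_l)\big).$$

On $\mathcal G$, this function takes values in $[0,1]$ and equals $1$ only at $x$. Moreover, $\|\chi_x\|_{\mathcal S_s}\le(1+\cosh s)/2$.

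### 2.4. Pricing by Optimism and by Smoothest Fit

Let $J=\lceil\log^2T\rceil$. Let $\mathcal F\subset L^2(\mathcal G)$ be the space of real trigonometric polynomials with frequencies $|k|_1\le J$, and put $M=\dim\mathcal F\le(2J+1)^m$. Define $X_t:\mathcal F\to\mathbb R^N$ by $X_t\kappa=\Theta_\kappa p_t$, and set

$$V_t=I+\sum_{u<t}X_u^*X_u,\qquad \bar\kappa_t=V_t^{-1}\sum_{u<t}X_u^*(\tilde D_u-d_0+bp_u),$$

$$C_t=\{\kappa\in\mathcal F:\|\kappa-\bar\kappa_t\|_{V_t}\le\beta\},\qquad \beta=B+\sigma\sqrt{2\log T+M\log(1+TL^2M)}.$$

The *optimistic policy* knows $\alpha$. It chooses $\kappa_t\in C_t\cap\mathcal K_\alpha$ with the largest optimal revenue and posts $p^*(\kappa_t)$.

The *smoothest-fit policy* $\pi^\xi$, for $\xi\in[0,1/2]$, does not know $\alpha$. It has two stages.

1. *Experiment.* Take an orthonormal basis $(v_l)$ of $W=\{(f(g_i))_{i\le N}:f\in\mathcal F\}$. Post each $Lv_l$ for $\lceil T^\xi\rceil$ periods.
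2. *Fit.* In each later period, find the largest $\alpha'\in[0,1]$ for which $C_t\cap\mathcal K_{\alpha'}$ is nonempty. Choose $\kappa_t$ in that set and post $p^*(\kappa_t)$.

The maxima exist by compactness. If no candidate exists, either policy posts $0$. The second stage is in the spirit of the discrepancy principle for inverse problems.

**Remark (Notation).** Fourier coefficients $\hat f(k)$ and convolutions use Haar probability measure on $\mathcal G$. Constants $c,C>0$ may depend on the fixed model data and on $\alpha$, but not on $N$, $T$, $\kappa^*$ or the policy. We write $x\lesssim y$ for $x\le C(\log T)^Cy$. All bounds are for sufficiently large $T$.

## 3. Analysis

We begin with four lemmas that apply to both kinds of decay. Proofs are in Section 5. The first converts estimation error into lost revenue.

**Lemma 2.** *Let $\|\Theta_\kappa\|,\|\Theta_{\kappa'}\|\le K$ and $\delta=\kappa'-\kappa$. Then:*

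1. *$\Delta_\kappa(p)\ge\mu\|p-p^*(\kappa)\|^2$ for all feasible $p$;*
2. *$\Delta_\kappa(p^*(\kappa'))\le\|(\Theta_\delta+\Theta_\delta^\top)p^*(\kappa')\|^2/(4\mu)$;*
3. *$\|p^*(\kappa)-p^*(0)\|\ge c\,(\|\Theta_\kappa^\top d_0\|-2\|\Theta_\kappa d_0\|)$.*

The second says that demand at the posted prices is learned quickly under any policy.

**Lemma 3.** *Let $\kappa^*\in\mathcal F\cap\mathcal K_\alpha$. With probability at least $1-1/T$, we have $\kappa^*\in C_t$ for all $t\le T$, and every selection $\kappa_t\in C_t$ satisfies $\sum_t\|\Theta_{\kappa_t-\kappa^*}p_t\|^2\lesssim1$.*

The data thus control $\Theta_\delta p$, while the loss also involves $\Theta_\delta^\top p$. An instance that separates the two forces a trade-off.

**Lemma 4.** *Let $\eta=\eta_T\ge T^{-1/2}$ and $\kappa=\kappa_T\in\mathcal K_\alpha$ satisfy*

$$\|\Theta_\kappa\|\le C\eta,\qquad\|\Theta_\kappa^\top d_0\|\ge c\eta,\qquad\|\Theta_\kappa d_0\|=o(T^{-1/2}).$$

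*Then every policy with $R_T(0)\le\eta^{-2}$ has $R_T(\mathcal K_\alpha)\ge c'T\eta^2$.*

The next lemma is our main construction. It hides a demand response inside a gap, and shows that transposition brings a fixed fraction of that response back onto the assortment.

**Lemma 5.** *Let $d$ be generic. Let $F\ge0$ be smooth on $\mathcal G$, with maximum $1$ attained at a single point $x_*$, and let $\|F\|_\Omega<a<1$. Put $P_n=F^n/\int_{\mathcal G}F^n$. For any integers $n=n_T\to\infty$, there are $\psi=\psi_T\in\mathcal F$ and a fixed summable sequence $(c_k)$ such that*

$$|\hat\psi(k)|\le c_k|\hat P_n(k)|,\qquad \|\Theta_\psi\|\le C,\qquad\|\Theta_\psi^\top d_0\|\ge c,$$

$$\|\Theta_\psi d_0\|\le C\Big(a^n+\sup_{|k|_1>J}|\hat P_n(k)|\Big).$$

### 3.1. Analysis of Exponential Decay

Here $w(k)=|k|_1$, and we write $\gamma_\alpha=\gamma(\alpha q)$. The gap exponent governs both the upper and the lower bound.

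**Lemma 6.** *If $\delta\in\mathcal F$, $\|\delta\|_\alpha\le2B$ and $\|p\|\le L$, then*

$$\|\Theta_\delta p\|+\|\Theta_\delta^\top p\|\lesssim\|\Theta_\delta p\|^{1-\gamma_\alpha}.$$

**Lemma 7.** *Let $d$ be generic and fix $y\in(1-\gamma_\alpha,1)$. Every policy with $R_T(0)\le T^y$ has $R_T(\mathcal K_\alpha)\ge cT^{1-y}$.*

#### 3.1.1. Known Smoothness

**Theorem 1.** *The optimistic policy satisfies $R_T(\mathcal K_\alpha)\lesssim T^{\min\{1/2,\gamma_\alpha\}}$. If $\Omega\ne\mathcal G$ and $d$ is generic, then*

$$\inf_{\text{policies}}R_T(\mathcal K_\alpha)=T^{\min\{1/2,\gamma_\alpha\}+o(1)}.$$

The bound does not grow with $N$, and it is polylogarithmic when there is no gap.

**Remark 1 (large networks are easier).** Fix $N\ge3$ products whose differences $g_i-g_j$, $i\ne j$, are distinct, and suppose that (1) holds. By interpolation, some trigonometric polynomial $\psi$ gives a matrix $\Theta_\psi$ with zero diagonal and exactly one nonzero row, which is orthogonal to $d_0$. The proof of Lemma 4 uses only (1). Taking $\eta=T^{-1/4}$ and $\kappa=\eta\psi$ gives regret at least $c\sqrt T$. Curvature alone therefore does not produce the faster rates.

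**Remark 2 (genericity is needed).** Suppose that $d$ is even and that $g\mapsto-g$ permutes the products, with permutation matrix $Q$. Then $\Theta_\delta^\top=Q\Theta_\delta Q$, and $Qp^*(\kappa)=p^*(\kappa)$ by uniqueness. Hence $\|\Theta_\delta^\top p^*(\kappa)\|=\|\Theta_\delta p^*(\kappa)\|$, and Lemmas 2 and 3 give polylogarithmic regret for any gap. In the example of Lemma 1, an arbitrarily small tilt of a flat baseline thus changes the regret from polylogarithmic to polynomial.

#### 3.1.2. Unknown Smoothness

Let $\mathcal I\subset(0,1]$ be a nonempty set of possible values of $\alpha$. Call $\rho:\mathcal I\to[0,1]$ *attainable* if a single policy, which may depend on $T$ but not on $\alpha$, has $R_T(\mathcal K_\alpha)\le T^{\rho(\alpha)+o(1)}$ for each $\alpha\in\mathcal I$. Define

$$\rho_\xi(\alpha)=\operatorname{median}\{\xi,\ \gamma_\alpha,\ 1-\xi\}.$$

**Theorem 2.** *The policy $\pi^\xi$ satisfies $R_T(\mathcal K_\alpha)\lesssim T^{\rho_\xi(\alpha)}$ for every $\alpha\in(0,1]$. If $d$ is generic, then $\rho$ is attainable if and only if $\rho\ge\rho_\xi$ on $\mathcal I$ for some $\xi\in[0,1/2]$.*

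Take $\mathcal I=(0,1]$ and $d$ generic. If $\Omega=\mathcal G$, then $\pi^0$ has the optimal exponent for every $\alpha$. If $\gamma(q)\ge1/2$, the same is true of $\pi^{1/2}$. In all remaining cases, no policy has the optimal exponent for every $\alpha$. The Pareto-optimal rate functions are then exactly the $\rho_\xi$ with $\gamma(q)\le\xi\le1/2$, because $\rho_\xi(1)=\xi$ and $\rho_\xi(\alpha)=1-\xi$ for small $\alpha$.

At one end of this frontier, a seller who attains the well-specified rate $T^{\gamma(q)}$ risks $T^{1-\gamma(q)}$ under misspecification. At the other end, a seller who guarantees $T^{1/2+o(1)}$ for every $\alpha$ has $R_T(0)\ge T^{1/2-o(1)}$. This follows from Lemma 7 with $y<1/2$ and $\alpha$ small, and it holds for any nonempty gap.

### 3.2. Analysis of the Gap Exponent

**Theorem 3.** *Let $m=1$.*

*(a) Let $u(z)$ be the probability that Brownian motion on the cylinder $\mathcal S_s$, started at $z$, reaches $|\operatorname{Im}z|=s$ before it hits $\Omega$. Then $\gamma(s)=\max_{x\in\mathcal G}u(x)$.*

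*(b) Let $\Omega=\mathcal G\setminus(-\ell,\ell)$ with $0<\ell<\pi$. Choose the elliptic modulus $\mathsf k$ whose complete integrals satisfy $\mathsf K'/\mathsf K=s/\pi$. Put $v_0=\operatorname{sn}^2(\mathsf K\ell/\pi,\mathsf k)$ and*

$$E(x)=\int_0^x\frac{dv}{\sqrt{v(v+1-v_0)(v+\mathsf k^{-2}-v_0)}}.$$

*Then $\gamma(s)=E(v_0)/E(\infty)$. This takes every value in $(0,1)$ as $\ell$ varies, and $\gamma(s)\le1/2$ if and only if $(1+\mathsf k^2)v_0\le1$.*

Take $s=\alpha q$. Up to this threshold, $\pi^0$ attains the minimax exponent with only polylogarithmically many experiments. Beyond it, Lemma 7 shows that for generic $d$, every policy with the minimax exponent must give up polynomial revenue at $\kappa^*=0$.

As $s\to0$, we have $\mathsf k\to1$, $\mathsf K'\to\pi/2$ and $\operatorname{sn}\to\tanh$. The critical gap width therefore satisfies

$$2\ell\sim\tfrac4\pi\log(1+\sqrt2)\,s\approx1.12\,s .$$

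### 3.3. Analysis of Square-Exponential Decay

Now let $w(k)=|k|_2^2$. For a real trigonometric polynomial $F$, let $\deg F$ be the largest Euclidean norm of its frequencies. Let $\Lambda$ be the smallest constant such that, for all such $F$,

$$\|F\|_{\mathcal G}\le e^{\Lambda\deg F}\|F\|_\Omega. \tag{3}$$

**Theorem 4.** *The constant $\Lambda$ is finite. For every $\alpha\in(0,1]$, the policy $\pi^0$ satisfies*

$$R_T(\mathcal K_\alpha)\lesssim\exp\Big(\Lambda\sqrt{2\log T/(\alpha q)}\Big).$$

*If $\Omega\neq\mathcal G$ and $d$ is generic, then $\Lambda>0$ and, even when $\alpha$ is known,*

$$\inf_{\text{policies}}R_T(\mathcal K_\alpha)=\exp\Big((\Lambda+o(1))\sqrt{2\log T/(\alpha q)}\Big).$$

*For $m=1$ and $\Omega=\mathcal G\setminus(-\ell,\ell)$, we have $\Lambda=2\log\big(\sec(\ell/2)+\tan(\ell/2)\big)$.*

For this kernel, any gap makes the regret larger than every power of $\log T$, no gap makes it polynomial, and not knowing $\alpha$ costs nothing to leading order.

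## 4. Discussion

Under spectral sparsity, a broad assortment can substitute for price experiments. Its gaps determine how good the substitute is, and how much the seller risks by relying on it when her smoothness assumption may be wrong.

Our results use a known baseline, Gaussian shocks and a curvature condition. Keskin et al. (2021) impose only the first of these. Our lower bounds identify exponents, and we have not determined lower-order factors. The proofs use Assumption 1 for only one value of $j$, depending on $m$ and $d$, so polylogarithmically many products suffice. We do not locate the exact network size at which the $\sqrt T$ rate of Remark 1 gives way to Theorem 1.

## 5. Proofs

We use $\|\Theta_\kappa\|\le\|\Theta_\kappa\|_{\rm Fro}\le\|\kappa\|_{\mathcal G}$ throughout. For $p\in\mathbb R^N$, put $p[k]=N^{-1/2}\sum_jp_je^{-\mathrm ik\cdot g_j}$, so that $|p[k]|\le\|p\|$. Expanding $\delta$ in its Fourier series gives

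$$(\Theta_\delta p)_i=\frac1{\sqrt N}\sum_k\hat\delta(k)\,p[k]\,e^{\mathrm ik\cdot g_i},\qquad(\Theta_\delta^\top p)_i=\frac1{\sqrt N}\sum_k\hat\delta(k)\,\overline{p[k]}\,e^{-\mathrm ik\cdot g_i}. \tag{4}$$

**Proof of Lemma 1.** We first obtain (G1). Let $\varphi$ be a product of tent functions of half-width $r$, supported in the interior of $\Omega$, where $r/2\pi$ is a quadratic irrational. Then $|\varphi[k]|$ is proportional to $\prod_l\sin^2(k_lr/2)/k_l^2$, with factors $r^2/4$ when $k_l=0$. By Liouville's inequality, it is at least $c(1+|k|_1)^{-4m}$.

The set of real $t$ with $|d[k]+t\varphi[k]|\le(1+|k|_1)^{-m-1}|\varphi[k]|$ has measure at most $2(1+|k|_1)^{-m-1}$, which is summable in $k$. By Borel–Cantelli, almost every $t$ lies in finitely many of these sets. Only countably many $t$ make a coefficient vanish. Hence $d+t\varphi$ satisfies (G1) for almost every $t$.

Now suppose that $d$ satisfies (G1), and let $k_0=(1,0,\dots,0)$. Choose a smooth real $\varphi$ supported in the interior of $\Omega$ with $\varphi[k_0]\ne0$. Then $z_k=\varphi[k]/d[k]\to0$. Translating $\varphi$ by a small vector $x$ multiplies $z_k$ by $e^{-\mathrm ik\cdot x}$. For almost every such $x$, we get $z_k\ne z_{k_0}$ for all $k\ne k_0$. In particular $z_{k_0}$ is not real, since $z_{-k_0}=\overline{z_{k_0}}$.

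For all but countably many real $t$, the function $d+t\varphi$ satisfies (G1). Its distribution $U_t$ acts on a smooth function $\phi$ by

$$\langle U_t,\phi\rangle=\sum_ku_k\,\frac{1+t\overline{z_k}}{1+tz_k}\,\hat\phi(-k).$$

Since $z_k\to0$, the right side is meromorphic in $t\in\mathbb C$. If $\hat\phi(-k_0)\ne0$, it has a pole at $-1/z_{k_0}$, so it has only countably many zeros. This condition holds for every nonzero $\phi\ge0$ supported in a ball of radius less than $1$. Take countably many such $\phi$, so that every nonempty open set contains the support of one of them. Then (G2) holds for all but countably many $t$, which proves density.

In the example, $d[k]$ is proportional to $\sinh((\varepsilon-\mathrm ik)\theta)/(\varepsilon-\mathrm ik)$. This gives (G1), because the numerator has modulus at least $\sinh(\varepsilon\theta)$. With $r=e^{-2\varepsilon\theta}$ and $\zeta=e^{2\mathrm ik\theta}$,

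$$u_k=\frac{\varepsilon-\mathrm ik}{\varepsilon+\mathrm ik}\cdot\frac{\zeta-r}{1-r\zeta}=r-(1-r^2)\sum_{j\ge1}r^{j-1}e^{2\mathrm ijk\theta}+O\Big(\frac1{1+|k|}\Big).$$

So $U$ is an $L^2$ function plus a measure with nonzero atoms on the dense set $\{-2j\theta:j\ge0\}$. This gives (G2). ∎

**Proof of Lemma 2.** Write $S_\kappa=(\Theta_\kappa+\Theta_\kappa^\top)/2$. A maximizer $p^*$ has a multiplier $\lambda\ge0$ with

$$d_0=2H_\kappa p^*,\qquad H_\kappa=(b+\lambda)I-S_\kappa,\qquad\lambda(L^2-\|p^*\|^2)=0.$$

Thus $\|d_0\|\le2(b+\lambda+K)L$, and (1) gives $b+\lambda\ge K+\mu$. Expanding the Lagrangian around $p^*$ yields

$$\Delta_\kappa(p)=(p-p^*)^\top H_\kappa(p-p^*)+\lambda(L^2-\|p\|^2). \tag{5}$$

This proves uniqueness and part 1.

For part 2, let $p'=p^*(\kappa')$, with multiplier $\lambda'$, and let $v=p^*(\kappa)-p'$. Since $r_\kappa(p)=r_{\kappa'}(p)-p^\top S_\delta p$, identity (5) for $\kappa'$ gives

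$$\Delta_\kappa(p')\le-v^\top(H_{\kappa'}+S_\delta)v-2v^\top S_\delta p'.$$

Now $H_{\kappa'}+S_\delta=(b+\lambda')I-S_\kappa\succeq\mu I$. Maximizing over $v$ gives the bound $\|S_\delta p'\|^2/\mu$.

For part 3, note that $p^*(0)=c_0d_0$ with $c_0=\min\{1/(2b),L/\|d_0\|\}$, where $1/0=\infty$. Let $P$ be the projection onto $d_0^\perp$. Then

$$PH_\kappa\big(p^*(\kappa)-p^*(0)\big)=c_0PS_\kappa d_0 .$$

We have $\|H_\kappa\|\le C$, because $\lambda>0$ implies $2(b+\lambda-K)L\le\|d_0\|$. The component of $\Theta_\kappa^\top d_0$ along $d_0$ has norm $|d_0^\top\Theta_\kappa d_0|/\|d_0\|\le\|\Theta_\kappa d_0\|$. Hence $2\|PS_\kappa d_0\|\ge\|\Theta_\kappa^\top d_0\|-2\|\Theta_\kappa d_0\|$. ∎

**Proof of Lemma 3.** On $\mathcal F$ we have $\|\kappa\|_{\mathcal G}\le\sqrt M\|\kappa\|_{L^2}$. Hence $\|X_t\|^2\le L^2M$ and $\log\det V_{T+1}\le M\log(1+TL^2M)$.

Treat the $N$ demands of each period as consecutive scalar observations. Since $\|\kappa^*\|_{L^2}\le B$, Theorem 2 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-1/T$,

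$$\|\bar\kappa_t-\kappa^*\|_{V_t}\le B+\sigma\sqrt{2\log T+\log\det V_t}\quad\text{for all }t.$$

On this event $\kappa^*\in C_t$, and $\|X_t(\kappa_t-\kappa^*)\|^2\le4\beta^2x_t$, where $x_t=\|X_tV_t^{-1/2}\|^2\le L^2M$. Since $\det V_{t+1}\ge(1+x_t)\det V_t$,

$$\sum_tx_t\le(1+L^2M)\sum_t\log(1+x_t)\le(1+L^2M)\log\det V_{T+1}\lesssim1.$$

As $\beta\lesssim1$, the lemma follows. ∎

**Proof of Lemma 4.** Let $\mathbb P_0$ and $\mathbb P_\kappa$ be the laws of the history. The chain rule and Lemma 2(1) give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\kappa)=\frac1{2\sigma^2}\mathbb E_0\sum_t\|\Theta_\kappa p_t\|^2\le\frac1{\sigma^2}\Big(T\|\Theta_\kappa p^*(0)\|^2+\frac{\|\Theta_\kappa\|^2R_T(0)}\mu\Big)\le C,$$

where we used $p^*(0)=c_0d_0$. By Lemma 2(3), $\zeta=\|p^*(\kappa)-p^*(0)\|\ge c\eta$.

Let $E$ be the event that at least $T/2$ posted prices lie within $\zeta/2$ of $p^*(0)$. By Lemma 2(1), the total loss is at least $\mu T\zeta^2/8$ on $E$ under $\kappa$, and on $E^c$ under $0$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) gives $\mathbb P_0(E^c)+\mathbb P_\kappa(E)\ge\frac12e^{-\mathrm{KL}}$. Thus $R_T(0)+R_T(\kappa)\ge cT\eta^2$, and both instances lie in $\mathcal K_\alpha$. ∎

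**Proof of Lemma 5.** Choose $a'<a$ and $r>0$ such that $F\le a'$ on the $r$-neighborhood of $\Omega$. Since $F$ is Lipschitz and $F(x_*)=1$,

$$\int_{\mathcal G}F^n\ge cn^{-m}. \tag{6}$$

Hence $P_n\le Ca^n$ on that neighborhood. The probability densities $P_n$ concentrate at $x_*$, so $|\hat P_n(k)|\le1$ and $\hat P_n(k)\to e^{-\mathrm ik\cdot x_*}$.

Fix $x_0\in\Omega$. By (G2), there is a smooth real $\phi$, supported in the ball of radius $r$ about $0$, with $(U*\phi)(-x_0-x_*)\ne0$. By the choice of $r$, we have $\|P_n*\phi\|_\Omega\le Ca^n$.

Assumption 1 gives $|d_0[k]-d[k]|\le C(1+|k|_1)h$. With (G1), this implies $|d_0[k]|\ge|d[k]|/2$ for all $|k|_1\le J$ when $T$ is large. Define $\psi\in\mathcal F$ by

$$\hat\psi(k)=\hat P_n(k)\,\hat\phi(k)/d_0[k],\qquad|k|_1\le J.$$

These coefficients are conjugate symmetric, so $\psi$ is real. The sequence $c_k=2|\hat\phi(k)|/|d[k]|$ is summable by (G1). This proves the first two claims.

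By (4), the vector $\sqrt N\,\Theta_\psi d_0$ lists the values at the products of $P_n*\phi$, truncated to frequencies $|k|_1\le J$. Truncation changes these values by at most $\sup_{|k|_1>J}|\hat P_n(k)|\sum_k|\hat\phi(k)|$. This proves the bound on $\|\Theta_\psi d_0\|$.

Again by (4), the vector $\sqrt N\,\Theta_\psi^\top d_0$ lists the values of

$$H_T(x)=\sum_{|k|_1\le J}\hat P_n(k)\,\hat\phi(k)\,\frac{\overline{d_0[k]}}{d_0[k]}\,e^{-\mathrm ik\cdot x}.$$

Each coefficient is bounded by $|\hat\phi(k)|$ and converges to $e^{-\mathrm ik\cdot x_*}\hat\phi(k)u_k$. So $H_T$ converges uniformly to the smooth function $H(x)=(U*\phi)(-x-x_*)$. Therefore

$$\|\Theta_\psi^\top d_0\|^2=\frac1N\sum_iH_T(g_i)^2\to\int H^2\,d\nu .$$

The limit is positive because $H(x_0)\ne0$. ∎

**Proof of Lemma 6.** Let $f(x)=\sum_k\hat\delta(k)p[k]e^{\mathrm ik\cdot x}$, which belongs to $\mathcal F$. By (4), Cauchy–Schwarz and Parseval,

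$$\|\Theta_\delta p\|^2=\frac1N\sum_if(g_i)^2,\qquad\|\Theta_\delta p\|+\|\Theta_\delta^\top p\|\le2\sum_k|\hat f(k)|\le2\sqrt M\,\|f\|_{\mathcal G}. \tag{7}$$

Videnskii's inequality states that a trigonometric polynomial $F$ of degree at most $J$ satisfies $\|F'\|_I\le C_IJ^2\|F\|_I$ on any arc $I$ of positive length (Borwein and Erdélyi 1995, §5.1). Apply it in each variable on a box of $\Omega$ where $|f|$ attains $\|f\|_\Omega$. We find a cube $Q\subset\Omega$ of side $cJ^{-2}$ on which $|f|\ge\|f\|_\Omega/2$.

The function $\operatorname{dist}(\cdot,\mathcal G\setminus Q)$ is $1$-Lipschitz, is at most $CJ^{-2}$, and has $\nu$-integral at least $cJ^{-2m-2}$. By Assumption 1, $Q$ therefore contains a fraction at least $cJ^{-2m}$ of the products. Thus

$$\|f\|_\Omega\le CJ^m\|\Theta_\delta p\|. \tag{8}$$

Finally, with $s=\alpha q$, we have $\|f\|_{\mathcal S_s}\le L\sum_k|\hat\delta(k)|e^{s|k|_1}\le2BL\sqrt M$. Insert this bound and (8) into (2), and then use (7). ∎

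**Proof of Lemma 7.** Let $s=\alpha q$. Since $1-y<\gamma(s)$, some bounded holomorphic $F_0$ satisfies $\|F_0\|_{\mathcal G}=1$ and $\|F_0\|_\Omega^y\|F_0\|_{\mathcal S_s}^{1-y}<1$. Choose $x_*\in\mathcal G$ with $|F_0(x_*)|=1$, and put

$$F(z)=\chi_{x_*}(z)\,\big(F_0(z)\overline{F_0(\bar z)}\big)^j .$$

On $\mathcal G$, this function is nonnegative and attains its maximum $1$ only at $x_*$. For a large fixed $j$, it satisfies $\|F\|_\Omega^y\|F\|_{\mathcal S_s}^{1-y}<1$.

Choose $a>\|F\|_\Omega$ and $A>\|F\|_{\mathcal S_s}\ge1$ with $a^yA^{1-y}<1$. Then $a<1$, and there is $\theta$ with

$$\frac{1-y}{2\log(1/a)}<\theta<\frac y{2\log A}.$$

Take $n=\lceil\theta\log T\rceil$ and $\eta=T^{-y/2}$, so that $\eta A^n\to0$ and $\eta a^n=o(T^{-1/2})$.

Shifting contours and using (6) gives $|\hat P_n(k)|\le CA^ne^{-s|k|_1}$. Let $\psi$ be given by Lemma 5 and put $\kappa=\eta\psi$. Then $\|\kappa\|_\alpha\le C\eta A^n\to0$ and $\|\Theta_\kappa\|\le C\eta\to0$, so $\kappa\in\mathcal K_\alpha$. Moreover, $\|\Theta_\kappa^\top d_0\|\ge c\eta$ and

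$$\|\Theta_\kappa d_0\|\le C\eta\,(a^n+A^ne^{-sJ})=o(T^{-1/2}).$$

Lemma 4 completes the proof. ∎

**Proof of Theorems 1 and 2.** *Reduction to $\mathcal F$.* For either kind of decay, truncating $\kappa^*\in\mathcal K_\alpha$ to $\mathcal F$ changes it uniformly by at most $B\sum_{|k|_1>J}e^{-\alpha q|k|_1}\le T^{-2}$. Multiply the truncation by $K/(K+T^{-2})$. This gives $\kappa'\in\mathcal F\cap\mathcal K_\alpha$ with $\|\Theta_{\kappa^*}-\Theta_{\kappa'}\|\le2T^{-2}$.

Under any policy, the two laws of the history have divergence at most $CT^{-3}$, and hence total variation distance at most $CT^{-3/2}$. The total losses are at most $CT$, and they differ by at most $C/T$ along any price path. So the two regrets differ by $o(1)$, and in the upper bounds we may assume that $\kappa^*\in\mathcal F$.

*Upper bounds.* We work on the event of Lemma 3, whose complement contributes $O(1)$. Consider the periods in which $p_t=p^*(\kappa_t)$. Put $\delta_t=\kappa_t-\kappa^*$ and $e_t=\|\Theta_{\delta_t}p_t\|$, so that $\sum_te_t^2\lesssim1$.

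Both policies have $\kappa_t\in\mathcal K_\alpha$. For $\pi^\xi$, this holds because $\kappa^*\in C_t\cap\mathcal K_\alpha$ forces $\alpha'\ge\alpha$. Thus $\|\delta_t\|_\alpha\le2B$. Lemma 2(2), Lemma 6 and Hölder's inequality give

$$\sum_t\Delta_{\kappa^*}(p_t)\lesssim\sum_te_t^{2(1-\gamma_\alpha)}\le T^{\gamma_\alpha}\Big(\sum_te_t^2\Big)^{1-\gamma_\alpha}\lesssim T^{\gamma_\alpha}. \tag{9}$$

Under optimism, we also have $\Delta_{\kappa^*}(p_t)\le r_{\kappa_t}(p_t)-r_{\kappa^*}(p_t)\le Le_t$, and $\sum_te_t\lesssim\sqrt T$. This proves the upper bound of Theorem 1.

Under $\pi^\xi$, the first stage costs at most $CM\lceil T^\xi\rceil$. The rows of $\Theta_{\delta_t}$ lie in $W$. Hence, in the second stage,

$$T^\xi L^2\|\Theta_{\delta_t}\|_{\rm Fro}^2\le\|\delta_t\|_{V_t}^2\le4\beta^2.$$

Lemma 2(2) then gives $\Delta_{\kappa^*}(p_t)\lesssim T^{-\xi}$. Together with (9),

$$R_T(\mathcal K_\alpha)\lesssim T^\xi+\min\{T^{1-\xi},T^{\gamma_\alpha}\}\le2T^{\rho_\xi(\alpha)}.$$

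*Lower bound in Theorem 1.* Fix $y$ with $\max\{1/2,1-\gamma_\alpha\}<y<1$. Either $R_T(0)>T^y\ge T^{1-y}$, or Lemma 7 applies. In both cases $R_T(\mathcal K_\alpha)\ge cT^{1-y}$. Now let $y$ decrease to its lower limit.

*Necessity in Theorem 2.* Let $\rho$ be attainable, and put $\xi=\inf_{\mathcal I}\rho$. If $\xi\ge1/2$, then $\rho\ge\rho_{1/2}$. Otherwise, since $0$ lies in every $\mathcal K_\alpha$, we have $R_T(0)\le T^y$ eventually for each $y>\xi$.

Lemma 7 gives $\rho(\alpha)\ge1-y$ whenever $\max\{\xi,1-\gamma_\alpha\}<y<1$. So $\rho(\alpha)\ge\min\{1-\xi,\gamma_\alpha\}$, which also holds trivially when $\gamma_\alpha=0$. Since $\rho(\alpha)\ge\xi$ as well, we conclude that $\rho\ge\rho_\xi$. ∎

**Proof of Theorem 3.** (a) The function $u$ is continuous and is harmonic off $\Omega$. It equals $0$ on $\Omega$ and $1$ on the boundary of the cylinder. The maximum principle gives the two-constants bound

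$$\log|F|\le(1-u)\log\|F\|_\Omega+u\log\|F\|_{\mathcal S_s}.$$

Hence $\gamma(s)\le\max_{\mathcal G}u$.

For the converse, we use the classical discretization of a Green potential. Let $G$ be the Green function of the cylinder, normalized so that $G(z,x)+\log|z-x|$ is harmonic near $x$. The function $1-u$ is superharmonic, is harmonic off $\Omega$, and vanishes on the boundary. By the Riesz decomposition (Ransford 1995), it equals $G\tau=\int G(\cdot,x)\,d\tau(x)$ for a finite positive measure $\tau$ on $\Omega$.

For real $x$, the harmonic conjugate of $G(\cdot,x)$ has period $\pm2\pi$ around $x$. By reflection symmetry, it has period $\pm\pi$ along each boundary circle. So there is a single-valued holomorphic function $\Phi_x$ with $|\Phi_x|=e^{-2G(\cdot,x)}\le1$.

Choose measures $\tau_n\to\tau$ weakly, each consisting of finitely many atoms of mass $1/n$ at points $x_{n,j}\in\Omega$. Applying (2) to $\prod_j\Phi_{x_{n,j}}$ gives, for $x\in\mathcal G\setminus\Omega$,

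$$G\tau_n(x)\ge(1-\gamma(s))\min_\Omega G\tau_n.$$

The left side tends to $1-u(x)$. Also, $\liminf_n\min_\Omega G\tau_n\ge1$. Indeed, the potentials with the continuous kernel $\min\{G,A\}$ converge uniformly on $\Omega$ as $n\to\infty$, and their limits increase uniformly to $1$ as $A\to\infty$ by Dini's theorem. Thus $u(x)\le\gamma(s)$.

(b) By symmetry, restrict $u$ to the rectangle $(0,\pi)\times(0,s)$. It equals $0$ on $[\ell,\pi]$, equals $1$ on the top side, and has zero normal derivative on the rest of the boundary.

The map $z\mapsto v=v_0-\operatorname{sn}^2(\mathsf Kz/\pi,\mathsf k)$ sends this rectangle conformally onto a half-plane. Put $a_1=1-v_0$ and $a_2=\mathsf k^{-2}-v_0$. The segment $[\ell,\pi]$ goes to $[-a_1,0]$, the top side to $(-\infty,-a_2]$, and the half-gap $[0,\ell]$ to $[0,v_0]$.

The Schwarz–Christoffel map $E$ sends the half-plane onto a rectangle in which the two Dirichlet segments are opposite sides. There $u$ is affine, so $u=E(v)/E(\infty)$ for $v\ge0$. Its maximum on the gap is $E(v_0)/E(\infty)$. This ratio is continuous in $\ell$. It tends to $0$ as $v_0\to0$. It tends to $1$ as $v_0\to1$, because $E(v_0)$ then diverges while $E(\infty)-E(v_0)$ stays bounded.

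The substitution $v\mapsto a_1a_2/v$ preserves the measure defining $E$, so $E(\sqrt{a_1a_2})=E(\infty)/2$. Hence $\gamma(s)\le1/2$ if and only if $v_0^2\le a_1a_2$, which is equivalent to $(1+\mathsf k^2)v_0\le1$. ∎

**Proof of Theorem 4.** *The constant.* First take $m=1$ with one gap, where the Bernstein–Walsh argument applies. Put $\zeta=\cos(z/2)/\cos(\ell/2)$ and $v(z)=2\log|\zeta+\sqrt{\zeta^2-1}|$, with the branch for which $v\ge0$. This function is $2\pi$-periodic, vanishes on $\Omega$, is harmonic elsewhere, and equals $|\operatorname{Im}z|+O(1)$.

If $\deg F=n$, then $\log|F|-nv$ is subharmonic and bounded above off $\Omega$. So it is at most $\log\|F\|_\Omega$, and $\Lambda\le\max_{\mathcal G}v=v(0)$. The Chebyshev polynomial of degree $2n$ in $\zeta$ is a trigonometric polynomial of degree $n$. It is bounded by $1$ on $\Omega$ and is at least $e^{nv(0)}/2$ at $0$. Hence $\Lambda=v(0)$, which is the stated value.

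For general $\Omega$, applying this bound in each variable on one box shows that $\Lambda<\infty$. Testing (3) on $\chi_x$ with $x\notin\Omega$ shows that $\Lambda>0$ when there is a gap.

*Upper bound.* Let $s=\alpha q$ and $n_0=\sqrt{\log T/(2s)}$. Take $\delta$, $p$ and $f$ as in the proof of Lemma 6. Inequalities (7) and (8) do not depend on $w$. The part of $f$ with frequencies $|k|_2>n_0$ has supremum at most $2BL\sqrt M e^{-sn_0^2}\lesssim T^{-1/2}$. Applying (3) to the remaining part gives

$$\|\Theta_\delta p\|+\|\Theta_\delta^\top p\|\lesssim e^{\Lambda n_0}\big(\|\Theta_\delta p\|+T^{-1/2}\big).$$

Use this in place of Lemma 6 in (9). The first stage of $\pi^0$ costs $\lesssim1$, so $R_T(\mathcal K_\alpha)\lesssim e^{2\Lambda n_0}$, as claimed.

*Lower bound.* Fix $\Lambda'\in(0,\Lambda)$ and $\theta\in(0,1)$. There is a real trigonometric polynomial $F_0$ with $\|F_0\|_{\mathcal G}=|F_0(x_*)|=1$ and $\|F_0\|_\Omega<e^{-\Lambda'\deg F_0}$. Put $F=\chi_{x_*}F_0^{2j}$, whose degree is at most $r=2j\deg F_0+1$. For a large fixed $j$, we can choose $a$ with $\|F\|_\Omega<a<e^{-\Lambda'r}$.

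Apply Lemma 5 with $n=\lfloor\theta n_0/r\rfloor$, and set $\eta=T^{-1/2}e^{\Lambda'nr}$ and $\kappa=\eta\psi$. The polynomial $P_n$ has degree at most $nr\le\theta n_0$, so it lies in $\mathcal F$. Therefore

$$\|\kappa\|_\alpha\le C\eta\,e^{s\theta^2n_0^2}=T^{(\theta^2-1)/2+o(1)}\to0,\qquad\|\Theta_\kappa d_0\|\le C\eta a^n=o(T^{-1/2}).$$

Also, $\|\Theta_\kappa\|\le C\eta\to0$ and $\|\Theta_\kappa^\top d_0\|\ge c\eta$. By Lemma 4, every policy has

$$R_T(\mathcal K_\alpha)\ge\min\{\eta^{-2},cT\eta^2\}\ge c\,e^{2\Lambda'\theta n_0},$$

where we used $\eta^{-2}=T^{1-o(1)}$. Letting $\Lambda'\uparrow\Lambda$ and $\theta\uparrow1$ completes the proof. ∎
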